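# Sharp rates for an inexact Newton interior-point method on strongly convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rate of convergence of the inexact Newton interior-point method of Bonettini, Galligani and Ruggiero is studied for smooth convex programs with a strongly convex objective and a Slater point. The centering parameter $\sigma$ is constant. The relative tolerance of the inner solver is proportional to the $p$-th power of the Karush–Kuhn–Tucker residual.

One problem in four variables is constructed on which, from an open set of starting points, no admissible choice of the damping parameters gives linear convergence. This happens with exact inner solutions if $\sigma<1/3$, and with the Hestenes multipliers' scheme, for every $\sigma$, if $0<p<1/2$.

Upper bounds with the same exponent are proved for bounded multipliers, the standard perturbation parameter and a suitable constant damping parameter. In that setting the convergence is linear if $\sigma>1/3$ and $p\ge1/2$.

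## 1. Introduction

The subject of this paper is the speed of the Newton interior-point (IP) method of [1]. The method applies inexact Newton steps [3] to the perturbed Karush–Kuhn–Tucker (KKT) system, keeps the centrality conditions of El-Bakry, Tapia, Tsuchiya and Zhang [2] (see also [4]), and computes the steps by the Hestenes scheme [5]. In [1, Theorem 5] the residual is shown to tend to zero, but a rate is obtained only when the Jacobian is nonsingular at the limit. We ask how far that statement can be improved for strongly convex programs.

Some degenerate cases are understood. With dependent constraint gradients, variants of the method converge superlinearly under assumptions that include strict complementarity ([6,7]). For monotone linear complementarity problems, the lack of strict complementarity rules out superlinear convergence for a large class of methods ([8]), but linear convergence survives. The failure example of [9] is nonconvex. The lower bounds of [10] concern linear programs of growing dimension, and the recent analysis in [11] concerns a line search on the barrier function. We show that, when curved constraints carry both degeneracies, linear convergence can be lost on one fixed problem, and we determine by how much.

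Let $\sigma$ be the constant centering parameter, and let the forcing term be proportional to the $p$-th power of the residual. Assume a Slater point, bounded multipliers and the standard perturbation parameter. With the best admissible damping parameters, the number of iterations needed to reach residual $\varepsilon$ has the worst-case exponent
$$E(\sigma,p)=\max\Big\{0,\ \frac12-p,\ \frac{1-3\sigma}{2(1-\sigma)}\Big\}\tag{1}$$
in $1/\varepsilon$. For $p>0$ the Hestenes scheme itself realizes this exponent, on a single quadratically constrained problem.

Section 2 recalls the method. Section 3 contains the upper bounds, Section 4 the example, and Section 5 the precise form of (1).

Throughout, $\|\cdot\|$ is the Euclidean norm and $e$ is the vector of ones. The letters $C$ and $c$ denote positive constants that may change from line to line.

## 2. The inexact Newton interior-point method

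Consider the problem
$$\min f(x),\qquad h(x)=0,\qquad g(x)\ge0,\tag{2}$$
with $m\ge1$ inequality constraints, under the following conditions:

- **A1** $f$ is strongly convex with modulus $\kappa>0$, the $g_i$ are concave, and all have locally Lipschitz Hessians; $h$ is affine with linearly independent gradients;
- **A2** there is $\bar x$ with $h(\bar x)=0$ and $g(\bar x)>0$.

Let $L=f-\eta^Th-\lambda^Tg$ and $Q=\nabla_x^2L$. For $v=(x,\eta,\lambda,s)$ with $s,\lambda>0$, put
$$d=\nabla_xL,\qquad b=s-g(x),\qquad \pi_i=s_i\lambda_i,\qquad \mu=s^T\lambda/m,$$
$$H_1=(d,-h,b),\qquad H=(H_1,\pi),\qquad \tilde e=(0,e).$$
We write $H^{(k)}$ and $\mu_k$ for the values at the iterate $v^{(k)}$. The iteration is
$$H'(v^{(k)})\Delta v=-H^{(k)}+\rho_k\tilde e+r^{(k)},\qquad v^{(k+1)}=v^{(k)}+\alpha_k\Delta v.\tag{3}$$
As in the condensed form of [1], the inner residual $r^{(k)}$ vanishes in the blocks of $b$ and $\pi$. The perturbation parameter and the residual satisfy
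$$\sigma\mu_k\le\rho_k\le\frac{\sigma\|H^{(k)}\|}{\sqrt m},\qquad \|r^{(k)}\|\le\delta_k\|H^{(k)}\|,\qquad \delta_k=\delta\Big(\frac{\|H^{(k)}\|}{\|H^{(0)}\|}\Big)^p,\tag{4}$$
where $0<\sigma<1$ and $\delta,p\ge0$. We call $\rho_k=\sigma\mu_k$ the *standard* choice; it is the one used in the code of [1]. The value $p=0$ suffices for the global theory of [1], and $p=1$ is used in its local theory.

Assume $H_1^{(0)}\ne0$. Fix $\gamma\in[1/2,1)$ and $\beta\in(0,1/2)$, and set
$$\tau_1=\min_i\pi_i^{(0)}/\mu_0,\qquad \tau_2=m\mu_0/\|H_1^{(0)}\|.$$
A damping parameter $\alpha_k\in(0,1]$ is *admissible* if the new iterate has $s,\lambda>0$ and satisfies
$$\min_i\pi_i\ge\gamma\tau_1\mu,\qquad m\mu\ge\gamma\tau_2\|H_1\|,\tag{5}$$
$$\|H^{(k+1)}\|\le\big(1-\beta\alpha_k(1-\sigma-\delta_k)\big)\|H^{(k)}\|.\tag{6}$$
We always impose the restrictions of [1, Theorems 1 and 3]:
$$\sigma+\delta<1,\qquad \delta(1+\gamma\tau_2)<\sigma.\tag{7}$$
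By (5), the residual and the average complementarity are comparable:
$$\sqrt m\,\mu\le\|H\|\le\big(1+1/(\gamma\tau_2)\big)m\mu.\tag{8}$$

Elimination of $\Delta s$ and $\Delta\lambda$ turns the exact Newton equation into
$$A\Delta x+B\Delta\eta=q_1,\qquad B^T\Delta x=q_2,\tag{9}$$
where $B=-\nabla h$ and $A=Q+\sum_i(\lambda_i/s_i)\nabla g_i\nabla g_i^T$. Since $A$ is positive definite, $H'$ is nonsingular.

For a fixed penalty $\chi>0$, the Hestenes scheme is
$$(A+\chi BB^T)y_1^{(j)}=q_1-By_2^{(j)}+\chi Bq_2,\qquad y_2^{(j+1)}=y_2^{(j)}+\chi(B^Ty_1^{(j)}-q_2).\tag{10}$$
We start it from $y_2^{(0)}=0$ and return $(\Delta x,\Delta\eta)=(y_1^{(j)},y_2^{(j+1)})$ for the first $j$ at which (4) holds. As in the theory of [1], and unlike its code, the number of inner iterations is not capped. The returned pair satisfies the first equation of (9) exactly.

## 3. Analysis of the rate of convergence

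The upper bounds use part of the boundedness hypothesis C2 of [1]:

- **A3** $\|\lambda^{(k)}\|\le M$ for all the iterates.

This condition is automatic when the inner solutions are accurate enough (compare [12]).

**Proposition 1.** *Under A1 and A2, there are $\delta_*>0$ and $M$, depending only on the problem and on $v^{(0)}$, such that A3 holds for all admissible steps if $\delta\le\delta_*$.*

**Proof.** Let $\phi=\prod_{j<k}(1-\alpha_j)$. Concavity gives $b^{(j+1)}\ge(1-\alpha_j)b^{(j)}$, so $b^{(k)}\ge\phi b^{(0)}$. Moreover $\|h(x^{(k)})-\phi h(x^{(0)})\|\le\delta\|H^{(0)}\|$.

Hence there is $\tilde x$, within distance $C\delta$ of $\phi x^{(0)}+(1-\phi)\bar x$, with $h(\tilde x)=h(x^{(k)})$. For small $\delta$,
$$g(\tilde x)+b^{(k)}\ge\phi s^{(0)}+(1-\phi)g(\bar x)-C\delta e\ge ce.$$
At $v^{(k)}$, strong convexity gives $L(\tilde x,\eta,\lambda)\ge L(x,\eta,\lambda)-\|d\|^2/(2\kappa)$. Therefore
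$$\lambda^T(g(\tilde x)+b)\le f(\tilde x)-\inf f+m\mu+\|d\|^2/(2\kappa),\tag{11}$$
and the right-hand side is bounded. □

Let $x^*$ be the solution of (2). To each inequality we attach a weight $n_i$:

- $n_i=2$ if some optimal multiplier has $\lambda_i^*>0$;
- $n_i=0$ if $g_i(x^*)>0$;
- $n_i=1$ otherwise.

Let $W$ be the span of the gradients of $h$ and of the vectors $\nabla g_i(x^*)$ with $n_i=2$, and let $P$ be the orthogonal projector onto $W$. Estimates like those of the next theorem are familiar from [6,13].

**Theorem 1.** *Let A1 and A2 hold. Suppose that $v$, with $s,\lambda>0$, and $\Delta v$ satisfy the Newton equation in (3) with $\rho\ge0$, and that*
$$\|\lambda\|\le M,\qquad \mu\le M,\qquad \min_i\pi_i\ge\mu/M,\qquad \|H_1\|+\|r\|+\rho\le M\mu.$$
*Then, with $C$ depending only on the problem and on $M$:*

*(a) $\|v\|\le C$, $\|\Delta x\|\le C\sqrt\mu$, $|\Delta s_i|\le Cs_i$ and $|\Delta\lambda_i|\le C\lambda_i$;*

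*(b) for $0\le\alpha\le1$,*
$$H(v+\alpha\Delta v)=(1-\alpha)H+\alpha\rho\tilde e+\alpha r+R,$$
*where the first block of $R$ has norm at most $C\alpha^2(\mu+\sqrt\mu\,\|\Delta\lambda\|)$ and the other blocks at most $C\alpha^2\mu$;*

*(c) $\|x-x^*\|\le C\sqrt\mu$, $\|P(x-x^*)\|\le C\mu$, $s_i\le C\mu^{n_i/2}$ and $\lambda_i\le C\mu^{1-n_i/2}$.*

**Proof.** (a) Choose $\tilde x$ of bounded norm with $h(\tilde x)=h(x)$. Strong convexity gives
$$\kappa\|x-\tilde x\|^2\le\big(d-\nabla f(\tilde x)+\nabla g(\tilde x)\lambda\big)^T(x-\tilde x).$$
So $x$ is bounded. The definitions of $d$ and $b$ then bound $\eta$ and $s$.

Put
$$D^2=\|\Delta x\|^2/\mu+\sum_i\big[(\Delta s_i/s_i)^2+(\Delta\lambda_i/\lambda_i)^2\big].$$
We have $\|\Delta x\|+\|\Delta\lambda\|\le CD$, and the first block of (3) gives $\|\Delta\eta\|\le C(1+D)$. The first three blocks yield
$$\Delta s^T\Delta\lambda\ge\Delta x^TQ\Delta x-C\mu(\|\Delta x\|+\|\Delta\eta\|+\|\Delta\lambda\|)\ge\kappa\|\Delta x\|^2-C\mu(1+D).$$
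Squaring the equations of the last block, we find
$$\sum_i\pi_i\big[(\Delta s_i/s_i)^2+(\Delta\lambda_i/\lambda_i)^2\big]+2\Delta s^T\Delta\lambda=\sum_i(\rho-\pi_i)^2/\pi_i\le C\mu.$$
Thus $D^2\le C(1+D)$, and $D\le C$.

(b) The Taylor remainders of $d$, $h$, $b$ and $\pi_i$ are, in this order, $O(\alpha^2\|\Delta x\|(\|\Delta x\|+\|\Delta\lambda\|))$, zero, $O(\alpha^2\|\Delta x\|^2)$ and $\alpha^2\Delta s_i\Delta\lambda_i$. Apply (a).

(c) By averaging, choose an optimal $(\eta^*,\lambda^*)$ with $\lambda_i^*>0$ whenever $n_i=2$. Add the inequalities
$$L(x,\eta^*,\lambda^*)\ge f(x^*)+\tfrac\kappa2\|x-x^*\|^2,\qquad L(x^*,\eta,\lambda)\ge L(x,\eta,\lambda)+d^T(x^*-x).$$
Since $g(x)=s-b$, the result is
$$\tfrac\kappa2\|x-x^*\|^2+s^T\lambda^*+\lambda^Tg(x^*)\le C\mu.$$
This proves the bounds on $x-x^*$, on every $s_i$, and on $\lambda_i$ for $n_i=0$. It also gives $\nabla g_i(x^*)^T(x-x^*)=O(\mu)$ for $n_i=2$. Together with $h(x)=O(\mu)$, this bounds $P(x-x^*)$.

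For $n_i=1$ we use Hoffman's theorem [14]: the distance from a point to the solutions of a fixed consistent system of linear equations and inequalities is at most a constant times the violation. The pair $(\eta,\lambda)$ violates the system that defines the optimal multipliers by $O(\sqrt\mu)$. Every optimal multiplier has $\lambda_i^*=0$, so $\lambda_i=O(\sqrt\mu)$. □

Under A3, relations (4)–(8) show that Theorem 1 applies, with a larger $M$, to every iterate reached by admissible steps. In the rest of this section the constants may depend on the problem, $v^{(0)}$, $M$ and the fixed parameters. They do not depend on the damping parameters or on the inner residuals.

**Theorem 2.** *Under A1–A3, there is $c_1>0$ such that every*
$$0<\alpha\le c_1\min\{1,\sqrt{\mu_k}/\|\Delta\lambda^{(k)}\|\}\tag{12}$$
*is admissible. Consequently, if $\alpha_k$ is found by backtracking with a fixed factor, either from $1$ or from the longest step allowed by (5), then $\|H^{(k)}\|=O(k^{-2})$.*

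**Proof.** For small $c_1$, Theorem 1 gives $s,\lambda>0$ at the new point and $\|R\|\le Cc_1\alpha\mu_k$. If $R$ were zero, then by (4) and (8) the two conditions (5) and condition (6) would hold with margins at least
$$\alpha(1-\gamma\tau_1)\sigma\mu_k,\qquad \alpha m\mu_k\big(\sigma-\delta(1+\gamma\tau_2)\big),\qquad \alpha(1-\beta)(1-\sigma-\delta)\|H^{(k)}\|.$$
By (7) these margins absorb $R$ when $c_1$ is small.

Since $\|\Delta\lambda\|\le C$, backtracking gives $\alpha_k\ge c\|H^{(k)}\|^{1/2}$. By (6), $\|H^{(k)}\|^{-1/2}$ then increases by at least a fixed positive amount at each iteration. □

Longer steps are possible when $\Delta\lambda$ is small. To estimate it, we rescale the variables by powers of $\sqrt\mu$, a device used for linear complementarity problems in [15]. In the rescaled variables, the iteration with a constant step is a perturbed contraction.

**Theorem 3.** *Let A1 and A2 hold, let $\rho_k=\sigma\mu_k$, and fix $M$ and $\nu$ with*
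$$0\le\nu\le\min\{1/2,p\},\qquad \nu<\sigma/(1-\sigma).$$
*There is $c>0$ with the following property. For $0<\varepsilon<1/2$, run (3) with $\alpha_k\equiv\alpha=c\,\varepsilon^{1/2-\nu}$ and any inner residuals satisfying (4), and stop when $\|H^{(k)}\|\le\varepsilon$. If A3 holds along this run, then all its steps are admissible and their number is*
$$O\big(\varepsilon^{-(1/2-\nu)}\log(1/\varepsilon)\big).$$
*In particular, for $\sigma>1/3$ and $p\ge1/2$, a fixed damping parameter gives linear convergence under A3.*

**Proof.** We prove the following claim: there are $\bar\alpha$ and $C$ such that, after any number $k$ of admissible steps of the same length $\alpha\le\bar\alpha$,
$$\|\Delta\lambda^{(k)}\|\le C\mu_k^\nu.\tag{13}$$
By (8), (12) and induction, all steps are then admissible while $\|H^{(k)}\|>\varepsilon$, and (6) gives the count. For $\nu=0$ the claim follows from Theorem 1(a), so let $\nu>0$.

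*Step 1: a rough estimate.* By Theorem 1(b),
$$\mu_{k+1}=\big(1-(1-\sigma)\alpha+O(\alpha^2)\big)\mu_k.\tag{14}$$
Let $Y_k$ be the value of $\|(h,b,\pi-\mu e)\|/\mu$ at $v^{(k)}$. Since $\|r^{(k)}\|\le C\mu_k^{1+\nu}$, the same expansion gives, for small $\alpha$,
$$Y_{k+1}\le(1-\sigma\alpha/2)Y_k+C\alpha(\mu_k^\nu+\alpha).$$
With $\nu'=\min\{\nu,\sigma/8\}$ we have $\mu_{k+1}^{\nu'}\ge(1-\sigma\alpha/4)\mu_k^{\nu'}$. Induction therefore yields
$$Y_k\le C(\mu_k^{\nu'}+\alpha).\tag{15}$$

*Step 2: the rescaled problem.* For $t>0$ introduce $z=(u,w,\eta,\hat\lambda,\hat s)$ by
$$x=x^*+tu+t^2w,\qquad u\in W^\perp,\quad w\in W,\qquad \lambda_i=t^{2-n_i}\hat\lambda_i,\qquad s_i=t^{n_i}\hat s_i.$$
Write this as $v=(x^*,0,0,0)+T(t)z$, where $T(t)$ is diagonal in coordinates adapted to $W^\perp\oplus W$.

Let $G_t(z)$ be the KKT map of the problem in $(u,w)$ with data $(f-f(x^*))/t^2$, $h/t^2$ and $g_i/t^{n_i}$. Then $G_t(z)=U(t)^{-1}H(v)$, where the diagonal matrix $U(t)$ multiplies the blocks $(I-P)d$, $Pd$, $h$, $b_i$, $\pi$ by $t$, $1$, $t^2$, $t^{n_i}$, $t^2$ respectively.

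Note that $\nabla f(x^*)\in W$. As $t\to0$, the rescaled objective therefore tends to
$$\nabla f(x^*)^Tw+\tfrac12u^T\nabla^2f(x^*)u.$$
The constraints with $n_i=2$ have limits of the same form. Those with $n_i=1$ tend to $\nabla g_i(x^*)^Tu$, and those with $n_i=0$ tend to $g_i(x^*)$. The equality constraint is $\nabla h^Tw=0$.

By A1, the errors in these functions and in their first two derivatives are $O(t)$ on bounded sets. Hence the KKT map $G_0$ of the limit problem satisfies, on bounded sets,
$$\|G_t-G_0\|+\|G_t'-G_0'\|\le Ct\qquad(0<t\le1).\tag{16}$$
The map $G_0$ is a polynomial of degree two, and $G_0(T(t)z)=U(t)G_0(z)$.

Rescale each iterate with $t=\sqrt{\mu_k}$ and call the result $z_k$. By Theorem 1(c) and (5), the $z_k$ lie in a fixed compact set on which $\hat s,\hat\lambda>0$.

The points of the central path $H=\mu\tilde e$, $\mu\le1$, exist by A1 and A2. Their multipliers are bounded by (11) with $\tilde x=\bar x$, so their rescalings also lie in such a compact set. A limit point $z^*$ as $\mu\to0$ solves $G_0(z^*)=\tilde e$.

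For the limit problem, the matrix $A$ of (9) is positive definite on $\{\nabla h^Tw=0\}$ whenever $\hat s,\hat\lambda>0$. Indeed, a vector of this subspace on which its quadratic form vanishes has zero $u$-part by strong convexity. Its $w$-part is then orthogonal to all the vectors that span $W$, so it is zero too.

Hence $G_0'(z^*)$ is nonsingular. For the same reason the logarithmic barrier problem of the limit problem is strictly convex, so $z^*$ is the only solution of $G_0=\tilde e$ with $\hat s,\hat\lambda>0$.

We use $\xi=G_0(z)-\tilde e$ as a coordinate near $z^*$. Fix a closed ball $\|\xi\|\le\varrho$ in the interior of this chart. By (5), (15) and (16), $\|\xi_k\|\le C(\mu_k^{\nu'}+\alpha)$ when $\mu_k\le1$. By compactness and uniqueness, there are $\bar\mu<\min\{1,\mu_0\}$ and $\bar\alpha$ such that $z_k$ lies in the chart, with $\|\xi_k\|\le\varrho$, whenever $\mu_k\le\bar\mu$ and $\alpha\le\bar\alpha$.

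*Step 3: the contraction.* Decrease $\bar\mu$ if necessary. For the iterates with $\mu_k\le\bar\mu$, equation (3) reads
$$G_t'\Delta z=-G_t+\sigma\tilde e+O(\mu_k^\nu).$$
By (16) and $\nu\le1/2$,
$$\Delta z=F(z_k)+O(\mu_k^\nu),\qquad F(z)=G_0'(z)^{-1}\big(\sigma\tilde e-G_0(z)\big).\tag{17}$$
The next rescaled iterate is $z_{k+1}=\Pi(z_k+\alpha\Delta z)$, where $\Pi(z)=T\big((\hat s^T\hat\lambda/m)^{1/2}\big)^{-1}z$.

Let $\Psi_\alpha$ be the map $z\mapsto\Pi(z+\alpha F(z))$, written in the coordinate $\xi$. We restrict it to the subspace $\tilde e^T\xi=0$, which contains its range and all the $\xi_k$. Then
$$\xi_{k+1}=\Psi_\alpha(\xi_k)+O(\alpha\mu_k^\nu).\tag{18}$$
Since $G_0$ is quadratic, there is a smooth function $q$ with
$$G_0(z+\alpha F(z))=\big(1-(1-\sigma)\alpha\big)\tilde e+(1-\alpha)\xi+\alpha^2q(\xi).$$
Put $\bar q=\tilde e^Tq/m$ and $\hat t^{\,2}=1-(1-\sigma)\alpha+\alpha^2\bar q$. Homogeneity gives
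$$\Psi_\alpha(\xi)=U(\hat t)^{-1}\big[(1-\alpha)\xi+\alpha^2(q-\bar q\tilde e)\big]=(I-\alpha\Gamma)\xi+\alpha^2\psi(\xi,\alpha).$$
Here $\psi$ is smooth and $\Gamma$ is diagonal, with entries in $\{1,(1+\sigma)/2,\sigma\}$.

For small $\alpha$, therefore, $\Psi_\alpha$ maps the ball of radius $\varrho$ into itself with Lipschitz constant $1-\sigma\alpha+C\alpha^2$. It has a fixed point $\xi_\alpha$, which corresponds to a point $z_\alpha$.

By (14) and (18), the ratio $X_k=\|\xi_k-\xi_\alpha\|/\mu_k^\nu$ satisfies
$$X_{k+1}\le\big(1-\alpha[\sigma-\nu(1-\sigma)]+C\alpha^2\big)X_k+C\alpha.$$
The quantity in square brackets is positive. At the first index with $\mu_k\le\bar\mu$ we have $X_k\le2\varrho(\bar\mu/2)^{-\nu}$. So $X_k\le C$ from then on, uniformly for small $\alpha$.

*Step 4: the multipliers.* If $n_i=2$, the map $\Pi$ does not change $\hat\lambda_i=\lambda_i$. Since $z_\alpha$ is a fixed point, the corresponding component of $F(z_\alpha)$ is zero. By (17),
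$$|\Delta\lambda_i|\le C\|\xi_k-\xi_\alpha\|+C\mu_k^\nu\le C\mu_k^\nu.$$
If $n_i\le1$, Theorem 1 gives $|\Delta\lambda_i|\le C\lambda_i\le C\sqrt{\mu_k}$. Finally, for the iterates with $\mu_k>\bar\mu$, (13) follows from $\|\Delta\lambda\|\le C$. □

## 4. A lower bound for the method with the Hestenes scheme

Consider the following problem in $\mathbb R^4$:
$$\begin{aligned}\min\quad&x_1+\tfrac12\|x\|^2,\\ &h=x_4=0,\\ &g_1=x_1+x_4-\tfrac12(x_2+x_3)^2\ge0,\\ &g_2=x_1-x_4-\tfrac12(x_2-x_3)^2\ge0,\\ &g_3=x_2\ge0.\end{aligned}\tag{19}$$
It satisfies A1, and A2 with $\bar x=(1,1,0,0)$. With $l=\lambda_1+\lambda_2$ and $\omega=\lambda_1-\lambda_2$, the dual residual is
$$\begin{aligned}d_1&=1+x_1-l,& d_2&=(1+l)x_2+\omega x_3-\lambda_3,\\ d_3&=(1+l)x_3+\omega x_2,& d_4&=x_4-\eta-\omega.\end{aligned}$$
The solution is $x^*=0$. The optimal multipliers have $l=1$, $\lambda_3=0$ and $\eta=-\omega$, with any $\omega\in[-1,1]$.

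The slowdown comes from the product $\omega x_2$ in $d_3$. The weakly active third constraint makes $\Delta x_2$ of order $\sqrt\mu$, while $\omega$ drifts slowly to zero. The second-order errors $\alpha^2\Delta\omega\,\Delta x_2$ all have the same sign, but (5) allows only $|d_3|=O(\mu)$.

For $\theta>0$, let $V(\theta)$ be the open set of points with $s,\lambda>0$ and
$$0<\|H_1\|<\theta\mu/2,\qquad\|\pi-\mu e\|<\theta\mu,\qquad\theta/3<\omega<\theta.$$
For small $\theta$ it contains points with arbitrarily small $\mu$. Indeed, take $0<x_2\le\theta$ and
$$x_1=9x_2^2/2,\qquad x_4=0,\qquad l=1+x_1,\qquad\omega=\theta/2.$$
Determine $x_3$, $\lambda_3$, $\eta$ and $s$ from $d_3=d_2=0$, $d_4=\theta x_2^2/2$ and $b=0$. Then
$$\mu=2x_2^2\big(1+O(\theta^2)\big),\qquad\|\pi-\mu e\|=\Big(\frac9{8\sqrt2}+O(\theta)\Big)\theta\mu,\qquad\tau_2=\frac{12+O(\theta^2)}\theta.$$
These points belong to $V(\theta)$. For all of them, (7) holds as soon as $\delta<\min\{1-\sigma,\sigma\theta/14\}$.

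In the rest of this section, the constants in $O(\cdot)$ are absolute.

**Proposition 2.** *Let $\theta$ be small enough, and let $v$, with $s,\lambda>0$, satisfy*
$$\|H_1\|\le\theta\mu,\qquad\|\pi-\mu e\|\le\theta\mu,\qquad\sqrt\mu\le\theta\omega,\qquad\omega\le\theta.$$
*Let $\Delta v$ satisfy (3) with $\rho$ as in (4). Suppose that the inner residual is a scalar $r$ in the equality block, with $|r|\le\theta\|H\|$. Then $\|H\|=\sqrt3\,\mu(1+O(\theta))$, Theorem 1 applies with an absolute $M$, and*
$$\Delta\omega=-\sigma\omega+\big(\tfrac49+O(\theta)\big)\frac r\mu+O(\theta\omega),\qquad\Delta x_2=-\Big(\frac{1-\sigma}2+O(\theta)\Big)\sqrt{\mu/2},\tag{20}$$
$$\Delta l=O(\mu),\qquad\Delta\eta=-\Delta\omega+O(\mu),\qquad B^TA^{-1}B=O(\mu).\tag{21}$$

**Proof.** The estimate of $\|H\|$ is immediate, and it gives $\rho=\sigma\mu(1+O(\theta))$. Let $\bar s=(s_1+s_2)/2$. We have
$$x_1=\bar s+\tfrac12(x_2^2+x_3^2)-\tfrac12(b_1+b_2).\tag{22}$$
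Hence $x_1\ge-\mu$ and $l\ge1-2\mu$, so $\lambda_1,\lambda_2\ge1/4$ and $s_1,s_2=O(\mu)$.

The bounds on $d_3$, $d_2$ and $b_3$ give
$$|x_3|\le\theta|x_2|+\mu,\qquad\lambda_3=\big(1+l+O(\theta^2)\big)x_2+O(\mu),\qquad s_3=x_2+O(\mu).$$
Since $s_3\lambda_3\le2\mu$, we get $x_2=O(\sqrt\mu)$. Then (22) gives $x_1=O(\mu)$, and so $l=1+O(\mu)$. Up to factors $1+O(\theta)$, we now have
$$\lambda_1,\lambda_2=\tfrac12,\qquad s_1,s_2=2\mu,\qquad x_2,\ s_3,\ \lambda_3/2=\sqrt{\mu/2}.$$
Thus Theorem 1 applies with an absolute $M$.

By Theorem 1(a) and the linearization of (22), $\Delta x_1=O(\mu)$. The Newton equation for $d_1$ then gives $\Delta l=O(\mu)$. The equality block gives $\Delta x_4=-x_4-r=O(\mu)$, and the equation for $d_4$ gives the estimate of $\Delta\eta$.

Put
$$K=\bar s+\frac{l\,x_2^2}{1+l}=\frac94\mu\big(1+O(\theta)\big).$$
Direct substitution verifies the identity
$$\omega K=\pi_1-\pi_2-l\Big(\frac{b_1-b_2}2+x_4\Big)+\frac{l\,x_2d_3}{1+l}.$$
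Differentiate it along $\Delta v$, and denote the derivative of $K$ by $\dot K$. By (3), the derivatives of $\pi_1-\pi_2$, $b_i$ and $d_3$ are the negatives of these quantities. Therefore
$$K\Delta\omega=-\omega(K+\dot K)+r+O(\mu^{3/2}),\qquad\dot K=\Delta\bar s+x_2\Delta x_2+O(\mu^2).\tag{23}$$
Since $\dot K=O(\mu)$, we first obtain $\Delta\omega=O(\theta)$. So $\Delta\lambda_1,\Delta\lambda_2=O(\theta)$, and the complementarity equations give
$$\Delta s_i/s_i=\sigma-1+O(\theta),\qquad i=1,2.$$
The equations for $d_2$ and $b_3$ give $\Delta\lambda_3=2\Delta x_2+O(\theta\sqrt\mu)$ and $\Delta s_3=\Delta x_2+O(\mu)$. The third complementarity equation becomes
$$2\Delta x_2/x_2=\sigma-1+O(\theta).$$
It follows that $\dot K=(\sigma-1)K+O(\theta\mu)$. Inserting this in (23) and using $\sqrt\mu\le\theta\omega$ proves (20).

Finally, every $y\in\mathbb R^4$ satisfies
$$y_4=\tfrac12(\nabla g_1-\nabla g_2)^Ty+x_3y_2+x_2y_3.$$
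Since $Q\succeq I$ and $s_i/\lambda_i=O(\mu)$ for $i=1,2$, we get $y_4^2\le O(\mu)\,y^TAy$. This is the last estimate in (21). □

**Theorem 4.** *Let $0<\sigma<1$ and $0<\nu<1/2$. Apply the method to (19) in one of the following cases:*

*(i) $\nu>\sigma/(1-\sigma)$, and the inner systems are solved either exactly, or by the Hestenes scheme with $\delta>0$ and $p\ge\nu$;*

*(ii) the inner systems are solved by the Hestenes scheme with $\delta>0$ and $p=\nu$.*

*For every sufficiently small $\theta$, depending on $\sigma$ and $\nu$, there is $\bar\mu>0$, depending also on $\theta$, $\delta$ and $\chi$, with the following property. Let $v^{(0)}\in V(\theta)$ satisfy $\mu_0\le\bar\mu$ and (7). Then there is $c>0$ such that, for every $\varepsilon\le\mu_0/2$, all $\rho_k$ allowed by (4) and all admissible $\alpha_k$, at least*
$$c\,\varepsilon^{-(1/2-\nu)}$$
*iterations are needed to obtain $\|H^{(k)}\|\le\varepsilon$. The same holds if (6) is weakened to $\|H^{(k+1)}\|\le\|H^{(k)}\|$.*

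**Proof.** The starting point gives $\gamma\tau_2\ge3/\theta$. By (5), every iterate has $\|H_1\|\le\theta\mu$. By (7), $\delta\le\sigma\theta/3$.

Let $\bar\delta=\sigma\theta/3$ in case (i) and $\bar\delta=\delta$ in case (ii). Define
$$a=\frac{\nu(1-\sigma)}8,\qquad\zeta=\omega\Big(\frac{\mu_0}\mu\Big)^\nu,\qquad\zeta_*=(1+a)\frac{4\sqrt3}9\,\frac{\bar\delta}\sigma.$$
Since $a<1/16$, we have $\zeta_*<\theta/3$. We show by induction that every iterate satisfies
$$\|\pi-\mu e\|\le\theta\mu,\qquad\mu\le\mu_0,\qquad\omega\le\theta,\qquad\zeta\ge\zeta_*.\tag{24}$$
This is true at $v^{(0)}$. Assume it at the current iterate, and mark the next iterate by $+$. For small $\bar\mu$,
$$\sqrt\mu/\omega\le\sqrt{\mu_0}/\zeta_*\le\theta,\tag{25}$$
so Proposition 2 applies.

*Step 1: the sign of $\Delta\omega$.* By (4) and the definition of $\zeta_*$,
$$\frac49\,\frac{\delta_k\|H\|}\mu\le\big(1+O(\theta)\big)\frac{\sigma\omega\,\zeta_*}{(1+a)\zeta},\tag{26}$$
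with equality in case (ii). Hence (20) gives, for small $\theta$,
$$\Delta\omega\le-\tfrac12\sigma a\,\omega.\tag{27}$$

*Step 2: the inner residual.* Suppose that the Hestenes scheme is used. Let $S=B^TA^{-1}B>0$, and let $\Delta\eta^{\rm ex}$ be the exact multiplier step. By (9) and (10), the residual at inner iteration $j$ is $S(\Delta\eta^{\rm ex}-y_2^{(j+1)})$. The update of $y_2$ then shows that, on termination,
$$r=(1+\chi S)^{-j-1}S\,\Delta\eta^{\rm ex},\qquad\Delta\eta=\big(1-(1+\chi S)^{-j-1}\big)\Delta\eta^{\rm ex}.$$
Thus $r$ and $\Delta\eta$ have the same sign. By (21), (25) and (27), $\Delta\eta\ge\sqrt\mu$ for small $\theta$. So $r>0$.

Termination at $j=0$ would give $\Delta\eta=\chi r=O(\chi\mu)$, which is impossible for small $\bar\mu$. Hence the preceding inner iterate was rejected, and
$$\delta_k\|H\|/(1+\chi S)<r\le\delta_k\|H\|.$$
By (21) we may assume $\chi S\le\theta$.

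With exact solutions $r=0$, so $r\ge0$ in all cases. From (20) and (26) we obtain
$$\Delta\omega/\omega\ge-\sigma-O(\theta)\qquad\text{in both cases},\tag{28}$$
$$\frac{\Delta\omega}\omega=-\sigma\Big(1-\frac{\zeta_*}{(1+a)\zeta}\Big)+O(\theta)\qquad\text{in case (ii)}.\tag{29}$$

*Step 3: the damping parameter is small.* The function $d_3$ is quadratic, and its Newton equation is solved exactly. By (20), (21), (25) and (27),
$$d_3^+=(1-\alpha)d_3+\alpha^2(\Delta\omega\,\Delta x_2+\Delta l\,\Delta x_3)\ge(1-\alpha)d_3+c_2\alpha^2\omega\sqrt\mu,\tag{30}$$
where $c_2>0$ depends only on $\sigma$ and $\nu$. Both $|d_3|$ and $|d_3^+|$ are at most $\|H\|\le2\mu$. So $\alpha^2\le4\sqrt{\mu_0}/(c_2\zeta_*)$, and for small $\bar\mu$ we have $\alpha\le\theta^2$.

*Step 4: the induction closes.* Theorem 1(b) gives
$$\mu^+/\mu=1-\alpha\big(1-\sigma+O(\theta)\big),\qquad\|\pi^+-\mu^+e\|\le(1-\alpha)\theta\mu+O(\alpha^2\mu).\tag{31}$$
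Since $\alpha\le\theta^2$, the first two conditions in (24) persist for small $\theta$. The third persists by (27). For the last one, we have
$$\zeta^+/\zeta=1+\alpha\big(\Delta\omega/\omega+\nu(1-\sigma)+O(\theta)\big).$$
There are three possibilities.

- In case (i), $\nu(1-\sigma)>\sigma$, so (28) gives $\zeta^+\ge\zeta$.
- In case (ii) with $\zeta\le(1+a)\zeta_*$, (29) gives $\Delta\omega/\omega\ge-2a-O(\theta)$. Since $\nu(1-\sigma)=8a$, again $\zeta^+\ge\zeta$.
- In case (ii) with $\zeta>(1+a)\zeta_*$, (28) gives $\zeta^+\ge(1-2\theta^2)\zeta\ge\zeta_*$.

This proves (24).

*Step 5: counting the iterations.* Divide (30) by $\mu^+$ and use (31):
$$c_2\alpha^2\frac\omega{\sqrt\mu}\le\frac{d_3^+}{\mu^+}-\frac{d_3}\mu+O(\alpha).\tag{32}$$
Suppose that the run reaches $\|H\|\le\varepsilon$, and hence $\mu\le\varepsilon$. The indices with $\varepsilon<\mu_k\le2\varepsilon$ form an interval $J$. By (31) and $\alpha_k\le\theta^2$,
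$$c\le\sum_{k\in J}\alpha_k\le C.$$
On $J$, (24) gives $\omega/\sqrt\mu\ge\zeta_*\mu_0^{-\nu}(2\varepsilon)^{\nu-1/2}$. Sum (32) over $J$. The differences telescope, and $|d_3|\le\theta\mu$ by (5). Therefore
$$\sum_{k\in J}\alpha_k^2\le C\varepsilon^{1/2-\nu}.$$
The Cauchy–Schwarz inequality now gives
$$|J|\ge\Big(\sum_{k\in J}\alpha_k\Big)^2\Big/\sum_{k\in J}\alpha_k^2\ge c\,\varepsilon^{-(1/2-\nu)}.\qquad\square$$

By (24) and Proposition 2, the multipliers are bounded by an absolute constant along all these runs. Thus Theorem 2 applies to them: with backtracking, the residual does tend to zero, but only sublinearly. There is no conflict with the superlinear result of [1], since $H'$ is singular at every KKT point of (19).

## 5. The worst-case exponent

Fix $\sigma$ and $p$, and take the standard perturbation parameter. An *instance* consists of:

- a problem satisfying A1 and A2;
- a starting point and parameters satisfying (7);
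- an inner solver satisfying (4).

We require that A3 hold with one constant $M$ for all admissible runs of the instance. By Proposition 1, this is no restriction when $\delta$ is small. Let $N(\varepsilon)$ be the least number of admissible steps that lead to $\|H\|\le\varepsilon$.

**Theorem 5.** *For $0<\sigma<1$ and $p\ge0$,*
$$\sup_{\rm instances}\ \limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}=E(\sigma,p).$$
*The supremum does not change if the problem is required to be (19). For $p>0$, one may also require the inner solver to be the Hestenes scheme of Section 2.*

**Proof.** We have $E(\sigma,p)=\frac12-\min\{\frac12,p,\frac\sigma{1-\sigma}\}$. The upper bound follows from Theorem 3 by letting $\nu$ tend to this minimum.

For the lower bound we may assume $E>0$.

- If $\sigma/(1-\sigma)<\min\{p,1/2\}$, use Theorem 4(i) and let $\nu$ decrease to $\sigma/(1-\sigma)$.
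- If $0<p<1/2$ and $p\le\sigma/(1-\sigma)$, use Theorem 4(ii).
- If $p=0$, the Hestenes scheme run with any tolerance exponent $\nu>0$ also satisfies (4). Use Theorem 4(ii), with the weakened form of (6), and let $\nu\to0$. □

For example, with exact inner solutions the exponent is $7/18$ for $\sigma=0.1$ and $1/4$ for $\sigma=0.2$. It tends to $1/2$ as $\sigma\to0$. So the exponent $2$ in the bound $O(k^{-2})$ of Theorem 2 cannot be replaced by a larger one that is valid for all $\sigma$, even with exact solutions.

## 6. Conclusions

On smooth strongly convex programs with a Slater point and bounded multipliers, the global convergence theorem of [1] can be supplemented by the rate $O(k^{-2})$. For constant $\sigma$ and the standard perturbation parameter, formula (1) gives the exact worst-case exponent that a better choice of the damping parameters can reach. Linear convergence can be obtained if $\sigma>1/3$ and $p\ge1/2$, and it cannot be guaranteed if $\sigma<1/3$ or $p<1/2$.

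Two questions remain open. For $\sigma=1/3$ and $p\ge1/2$ the exponent is zero, but we have not proved linear convergence. Also, Theorem 3 uses a constant damping parameter, and we do not know whether backtracking attains the same exponent.
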